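# On generalized Fischer–Burmeister merit functions without spurious stationary points for monotone symmetric cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual extension of the $p$-norm Fischer–Burmeister (FB) function to the second-order cone is not locally Lipschitz for $p>2$, and its squared norm is not differentiable for $p\ge4$. For every $p>1$ and every symmetric cone we construct another extension, which agrees with the usual one on operator commuting pairs. It is globally Lipschitz and semismooth, its squared norm is continuously differentiable, and for monotone problems every stationary point of the resulting merit function is a solution. For $p\ge2$ we construct a second merit function with the same values on commuting pairs and the same stationary point property, whose gradient is globally Lipschitz. Both functions are defined implicitly, and their Lipschitz and growth constants depend only on $p$.

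## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $F,G:\mathbb V\to\mathbb V$ be continuously differentiable. The symmetric cone complementarity problem asks for $\zeta\in\mathbb V$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad\langle F(\zeta),G(\zeta)\rangle=0.\tag{1}$$
It contains the nonlinear complementarity problem (NCP) and the optimality conditions of second-order cone and semidefinite programs.

A map $\phi:\mathbb V\times\mathbb V\to\mathbb V$ is a *complementarity function* if its zeros are exactly the orthogonal pairs in $\mathcal K\times\mathcal K$. With such a map, one can solve (1) by applying Newton's method to $\phi(F(\zeta),G(\zeta))=0$, or by minimizing
$$\Psi(\zeta):=\psi(F(\zeta),G(\zeta)),\tag{2}$$
where $\psi=\frac12\|\phi\|^2$. Newton's method needs a semismooth $\phi$. Minimization needs a smooth $\psi$ such that
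$$\langle\nabla_x\psi(x,y),\nabla_y\psi(x,y)\rangle>0\quad\text{whenever }\psi(x,y)>0,\tag{3}$$
since this inequality forces the stationary points of $\Psi$ to be solutions when the problem is monotone.

The FB function $(x^2+y^2)^{1/2}-x-y$ [9] meets these requirements on second-order and semidefinite cones [5, 21, 23], and its merit function has a Lipschitz gradient there [4, 20]. The related family of Kanzow and Kleinmichel [14] has been carried to symmetric cones in [17]. These arguments use the fact that the expression under the root is quadratic. Other complementarity functions on symmetric cones are built from scalar ones in [1].

For the NCP, the generalized FB function
$$\varphi_p(a,b):=(|a|^p+|b|^p)^{1/p}-a-b$$
meets the requirements for every $p>1$ [3]. Pan, Kum, Lim and Chen [18] asked whether its good properties survive on the second-order cone. They studied $\phi_p(x,y):=(|x|^p+|y|^p)^{1/p}-x-y$, and obtained smoothness of $\|\phi_p\|^2$ for $1<p<4$ and a coerciveness result for rational $p$. They left open the case $p\ge4$, the stationary point conditions and strong semismoothness.

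The formula for $\phi_p$ cannot serve for all $p$. In the three-dimensional second-order cone, take the idempotents $x=\frac12(1,\cos s,\sin s)$ and $y=\frac12(1,\cos s,-\sin s)$. Then $\phi_p(x,y)$ has the spectral values $\lambda^{1/p}-\lambda$ with $\lambda=1\pm\cos s$. Near $s=0$, one of them is smooth and the other is asymptotic to $(s^2/2)^{1/p}$. So $\phi_p$ is not locally Lipschitz for $p>2$, and $\|\phi_p\|^2$ is not differentiable for $p\ge4$. (In particular, the Jacobian bound of [18, Lemma 4.3] cannot hold for $p>2$. No result of [18] is used below.)

The question is therefore whether *any* extension of $\varphi_p$ keeps its properties. We show that one does, on every symmetric cone.

- For every $p>1$ there is a globally Lipschitz, semismooth complementarity function $\hat\phi$ that equals $\phi_p$ on operator commuting pairs, and $\hat\psi=\frac12\|\hat\phi\|^2$ is smooth and satisfies (3) (Propositions 3.1, 4.1 and 4.2). The construction applies to a whole class of convex, homogeneous, symmetric NCP functions, defined in Section 2.
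- For $p\ge2$ there is a merit function $\tilde\psi$ that equals $\frac12\|\phi_p\|^2$ on commuting pairs, satisfies (3), and has a globally Lipschitz, semismooth gradient (Proposition 5.1). For $p<2$ even the scalar merit function lacks a Lipschitz gradient.

For $\varphi_p$, both merit functions satisfy the quantitative form
$$\|(x,y)\|^p\,\langle\nabla_x\psi(x,y),\nabla_y\psi(x,y)\rangle\ \ge\ C^{-1}\|\phi_{\rm NR}(x,y)\|^{p+2}\tag{4}$$
of (3), where $\phi_{\rm NR}(x,y):=x-(x-y)_+$ is the natural residual and $C$ depends only on $p$. The scalar points $(1,b)$ with $b\to0$ show that the exponent $p+2$ cannot be lowered. Section 6 gives the consequences for stationary points, coerciveness and Newton's method. To our knowledge, no smooth extension of $\frac12\varphi_p^2$ to a nonpolyhedral cone satisfying (3) has been published for $p\ne2$.

The idea is to extend the level curves of the scalar function instead of its formula. In Minty's coordinates [16] they are graphs of nonexpansive functions, and nonexpansiveness survives composition and averaging. Averages of plus functions are familiar from Chen–Mangasarian smoothing [2], and integrals of positive parts of matrix pencils are used to define quantum divergences in [10, 12]. The difference quotient in Section 5 is of the type found in the implicit Lagrangian [15].

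We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, which on a second-order cone is twice the Euclidean one. The algebra need not be simple. "Smooth" means continuously differentiable. The letter $C$ denotes positive constants that depend only on the scalar function being extended, and $A\asymp B$ means $C^{-1}B\le A\le CB$. We always write
$$u=\tfrac12(x+y),\qquad v=\tfrac12(x-y).$$
Then $\phi_{\rm NR}=u-|v|$ and $\|u\|+\|v\|\le\|(x,y)\|$. For a differentiable $\psi$,
$$4\langle\nabla_x\psi,\nabla_y\psi\rangle=\|\nabla_u\psi\|^2-\|\nabla_v\psi\|^2,\qquad 2\|\nabla\psi\|^2=\|\nabla_u\psi\|^2+\|\nabla_v\psi\|^2,\tag{5}$$
where $\nabla\psi=(\nabla_x\psi,\nabla_y\psi)$.

## 2. Preliminaries

We refer to [8] for Euclidean Jordan algebras. Each $z\in\mathbb V$ can be written $z=\sum\lambda_ic_i$, where $\{c_i\}$ is a Jordan frame, and Jordan frames are orthonormal. Put $z_+=\sum\max\{\lambda_i,0\}c_i$, $z_-=(-z)_+$ and $|z|=z_++z_-$. Two elements *operator commute* if they share a frame. We have $\|x\circ y\|\le\|x\|\|y\|$, and orthogonal elements of $\mathcal K$ have Jordan product zero.

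The *support* of $z$ is the sum of the $c_i$ with $\lambda_i\neq0$. For an idempotent $c$, the space $\mathbb V_c=\{x:c\circ x=x\}$ is a Euclidean Jordan algebra with unit $c$.

A locally Lipschitz, directionally differentiable map $f$ is *semismooth* if, at every $z$,
$$f(z+d)-f(z)-f'(z+d;d)=o(\|d\|).\tag{6}$$
This class contains the smooth maps and is closed under composition [7, §7.4].

**Lemma 2.1** (see [22]). *The map $\Pi(z)=z_+$ is the projection onto $\mathcal K$ and the gradient of $\frac12\|z_+\|^2$. It is semismooth and firmly nonexpansive, and $|\cdot|=2\Pi-I$ is nonexpansive. At an invertible $z$, $\Pi$ has a self-adjoint derivative $P(z)$, with $0\preceq P(z)\preceq I$ and $P(sz)=P(z)$ for $s>0$. Moreover,*
$$P(z)z_+=z_+,\qquad P(z)z_-=0,\qquad P(z)(|z|\circ k)=z_+\circ k\quad(k\in\mathbb V).$$

The three identities hold because $P(z)$ multiplies the Peirce space $\mathbb V_{ij}$ of $z$ by $((\lambda_i)_++(\lambda_j)_+)/(|\lambda_i|+|\lambda_j|)$. Following [11], put
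$$a\sqcup b:=a+(b-a)_+=b+(a-b)_+.$$
This operation is firmly nonexpansive, hence monotone, in each argument. On the span of a frame it is the coordinatewise maximum.

**Lemma 2.2.** *Let $w\in\mathcal K$ and $z\in\mathbb V$, and let $c$ be the support of $w+z^2$. Then $w,z\in\mathbb V_c$, and $z-sw$ is invertible in $\mathbb V_c$ for all but countably many $s\in\mathbb R$.*

*Proof.* Both $w$ and $z^2$ are orthogonal to the idempotent complementary to $c$, so $w,z\in\mathbb V_c$. We now work in $\mathbb V_c$. The convex function
$$s\mapsto\operatorname{tr}(z-sw)_+=\max_{0\preceq d\preceq c}\langle d,z-sw\rangle$$
is differentiable outside a countable set. Fix a point $s$ of differentiability, and let $d_+$ and $d_0$ be the spectral idempotents of $z-sw$ for its positive and zero eigenvalues. Both $d_+$ and $d_++d_0$ attain the maximum, so $\langle d_0,w\rangle=0$. Hence $w\circ d_0=0$, and then $z\circ d_0=0$. This gives $\langle w+z^2,d_0\rangle=0$, so $d_0=0$. □

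**Lemma 2.3.** (a) *An integral of semismooth, globally Lipschitz maps with integrable Lipschitz constants is semismooth.*

(b) *The inverse of a semismooth bi-Lipschitz bijection of a Euclidean space is semismooth.*

*Proof.* For (a), apply dominated convergence first to the difference quotients and then to (6) divided by $\|d\|$.

For (b), each map $f'(z;\cdot)$ is bi-Lipschitz with the same constants as $f$. It is therefore bijective, and its inverse is $(f^{-1})'(f(z);\cdot)$. Put $k=f(z+d)-f(z)$. Applying the inverse of $f'(z+d;\cdot)$ to the relation $k=f'(z+d;d)+o(\|d\|)$ gives $(f^{-1})'(f(z)+k;k)=d+o(\|k\|)$. This is (6) for $f^{-1}$. □

We call a complementarity function $\varphi:\mathbb R^2\to\mathbb R$ *admissible* if

- it is convex, positively homogeneous and symmetric;
- it is smooth off the origin, with $\partial_a\varphi\,\partial_b\varphi>0$ wherever $\varphi\ne0$;
- $\partial_b\varphi(1,0)=-1$.

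The last condition only fixes a positive factor. Up to this factor, $N(a,b)-a-b$ is admissible for every smooth, strictly convex norm with $N(a,b)=N(b,a)$ and $N(1,0)=1$. This covers $\varphi_p$ for all $p>1$, and the families in [13, 14]. For an admissible $\varphi$, put
$$\theta(u,v):=-\varphi(u+v,u-v),\qquad m:=-\varphi(1,1),\qquad M:=\varphi(-1,-1).$$
For $\varphi_p$ we have $m=2-2^{1/p}$ and $M=2+2^{1/p}$.

**Lemma 2.4.** *Let $\varphi$ be admissible. Then $0<m\le\partial_u\theta\le M$ off the origin, so the equation $\theta(u,v)=t$ has a unique solution $u=g(v,t)$.*

(a) *The functions $\partial_vg(\cdot,1)$ and $\partial_vg(\cdot,-1)$ on $[0,\infty)$ are the distribution functions of positive random variables $\alpha$ and $\beta$ without atoms, and*
$$g(v,t)=t+\mathbb E\max\{|v|,\,-\beta t,\,\alpha t\},\qquad\mathbb E\alpha=\frac1m-1,\qquad\mathbb E\beta=1-\frac1M.\tag{7}$$

(b) *The function $\tau(r):=\min\{\mathbb P(\alpha>r),\mathbb P(\beta>r)\}$ is positive on $[0,\infty)$. For $\varphi_p$ it satisfies $\tau(r)\ge C^{-1}(1+r)^{-p}$.*

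*Proof.* We have $\varphi(1,1)\le\varphi(1,0)+\varphi(0,1)=0$ and $\varphi(1,1)\ne0$, so $m>0$. The function $\theta$ is superadditive, with $\theta(1,0)=m$ and $\theta(-1,0)=-M$. This gives the bounds on $\partial_u\theta$.

The function $g$ is positively homogeneous, even in $v$ and smooth off the origin. It is convex, because its epigraph is $\{\theta(u,v)\ge t\}$. Also $g(v,0)=|v|$ and $\partial_tg(1,0)=1$.

Let $\sigma=\pm1$. The function $\partial_vg(r,\sigma)=\partial_vg(1,\sigma/r)$ is continuous and nondecreasing, and it goes from $0$ to $1$ on $[0,\infty)$. Furthermore,
$$g(r,\sigma)-r-\sigma=r\,[\,g(1,\sigma/r)-1-\sigma/r\,]\to0\qquad(r\to\infty).$$
Hence $g(r,\sigma)=\sigma+r+\int_r^\infty(1-\partial_vg(s,\sigma))\,ds$. This is the first formula of (7) for $t=\sigma$, and homogeneity gives it for all $t$. The means follow from $g(0,1)=1/m$ and $g(0,-1)=-1/M$.

For (b), implicit differentiation gives
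$$1-\partial_vg(r,\sigma)=-2\,\partial_a\varphi(a,b)/\partial_u\theta,\qquad(a,b)=(g(r,\sigma)+r,\ g(r,\sigma)-r).$$
This is nonzero because $\varphi(a,b)\neq0$. As $r\to\infty$ we have $b\to\sigma$ and $a/r\to2$. For $\varphi_p$ it follows that
$$-\partial_a\varphi_p(a,b)=1-(1+|b/a|^p)^{-(p-1)/p}\sim\tfrac{p-1}{p}(2r)^{-p}.\qquad\square$$

## 3. Construction and semismoothness of $\hat\phi$

In this section and the next, $\varphi$ is any admissible function. Take $\alpha$ and $\beta$ from Lemma 2.4 to be independent. Let $\delta$ be the largest integer power of $2$ that does not exceed $\min\{\alpha,\beta,1/(3M)\}$. For $v,t\in\mathbb V$, put $S(t):=t^2/\|t\|$, with $S(0):=0$, and define
$$W_\delta(v,t):=\frac1{2\delta}\int_{-\delta}^{\delta}|v-sS(t)|\,ds,$$
$$\Gamma(v,t):=t+\mathbb E\Big[\big(W_\delta(v,t)\sqcup(-\beta t)\big)\sqcup(\alpha t)\Big].\tag{8}$$
Thus (8) is (7) with $|v|$ replaced by a smoothed absolute value. The smoothing is needed in Section 4. It is so slight that the maximum hides it when $v$ and $t$ commute. Put $\ell:=1+1/m$.

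**Lemma 3.1.** (a) *If $v=\sum v_ic_i$ and $t=\sum t_ic_i$ in a common frame, then $\Gamma(v,t)=\sum g(v_i,t_i)c_i$. In particular, $\Gamma(v,0)=|v|$.*

(b) *$\Gamma(\cdot,t)$ is nonexpansive.*

(c) *$\Gamma(v,\cdot)$ is Lipschitz with constant $\ell$ and strongly monotone with modulus $1/(2M)$.*

(d) *$\Gamma$ is semismooth.*

*Proof.* (a) Let $s_i\in[0,\delta|t_i|]$ be the coordinates of $\delta S(t)$, and let $w_i$ be those of $W_\delta(v,t)$. If $|v_i|\ge s_i$, then $w_i=|v_i|$. Otherwise $w_i=(v_i^2+s_i^2)/(2s_i)\le s_i$, and both $w_i$ and $|v_i|$ are at most $\delta|t_i|\le\max\{-\beta t_i,\alpha t_i\}$. In either case
$$\max\{w_i,-\beta t_i,\alpha t_i\}=\max\{|v_i|,-\beta t_i,\alpha t_i\},$$
and (7) applies.

(b) Compositions and averages of nonexpansive maps are nonexpansive.

(c) Differentiation shows that $S$ is Lipschitz with constant $3$. So $W_\delta(v,\cdot)$ is Lipschitz with constant $3\delta/2\le1/(2M)$. Now change $t$ to $t'$ in the three places inside the expectation, one at a time. The three increments have norms at most $\|t-t'\|$ times $1/(2M)$, $\beta$ and $\alpha$, respectively. The third increment has a nonnegative inner product with $t'-t$, since $\sqcup$ is monotone. By (7), the modulus of monotonicity is at least
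$$1-\frac1{2M}-\mathbb E\beta=\frac1{2M},$$
and the Lipschitz constant is at most $1+\frac1{2M}+\mathbb E\beta+\mathbb E\alpha\le\ell$.

(d) The map $S$ is smooth off the origin, and it satisfies (6) at the origin by homogeneity. Now use Lemmas 2.1 and 2.3(a). □

By part (c), $\Gamma(v,\cdot)$ is a bijection of $\mathbb V$. We can therefore define
$$\hat\phi(x,y):=-t,\qquad\text{where }t\text{ is the unique solution of }\ \Gamma(v,t)=u.\tag{9}$$

**Proposition 3.1.** *For every admissible $\varphi$ and every $\mathbb V$, the map $\hat\phi$ is symmetric and positively homogeneous, and the following hold.*

(a) *If $x=\sum a_ic_i$ and $y=\sum b_ic_i$ in a common frame, then $\hat\phi(x,y)=\sum\varphi(a_i,b_i)c_i$.*

(b) *$\ell^{-1}\|\phi_{\rm NR}\|\le\|\hat\phi\|\le2M\|\phi_{\rm NR}\|$. In particular, $\hat\phi$ is a complementarity function.*

(c) *$\hat\phi$ is semismooth and globally Lipschitz with constant $2M$.*

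*Proof.* The map $\Gamma$ is even in $v$ and positively homogeneous, which gives the first assertion. In case (a), Lemma 3.1(a) shows that $t=-\sum\varphi(a_i,b_i)c_i$ solves (9). Part (b) follows from Lemma 3.1(c) and the identity
$$\phi_{\rm NR}=u-|v|=\Gamma(v,t)-\Gamma(v,0).$$
For two solutions of (9), Lemma 3.1(b) and (c) give $\|t-t'\|\le2M(\|u-u'\|+\|v-v'\|)$. So $(v,t)\mapsto(v,\Gamma(v,t))$ is a semismooth bi-Lipschitz bijection, and Lemma 2.3(b) completes the proof. □

*Remark 3.1.* The solution of (9) is the limit of the iteration $t\mapsto t-(2M\ell^2)^{-1}(\Gamma(v,t)-u)$. This map is a contraction whose ratio depends only on $\varphi$.

## 4. Smoothness of $\hat\psi$

The map $\hat\phi$ cannot be smooth, because $\varphi$ is not differentiable at the origin. To differentiate $\hat\psi:=\frac12\|\hat\phi\|^2$, we only need to control the component of $\Gamma$ in a subalgebra containing $v$ and $t$.

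Let $c$ be an idempotent, and let $Q$ be the orthogonal projection onto $\mathbb V_c$, acting componentwise on tuples. We call a Lipschitz map $f:\mathbb V^j\to\mathbb V$ *$c$-smooth* at $z\in\mathbb V_c^j$ if $f(z)\in\mathbb V_c$ and there is a linear map $A:\mathbb V_c^j\to\mathbb V_c$ such that
$$Q\big(f(z')-f(z'')\big)=AQ(z'-z'')+o(\|z'-z''\|)\qquad\text{as }z',z''\to z\text{ in }\mathbb V^j.$$
We call $A$ the *$c$-derivative*. Substitution shows that the chain rule holds for $c$-derivatives. Dominated convergence shows that they can be taken under an integral whose integrands have integrable Lipschitz constants. We write $P_c$ for the derivative $P$ of Lemma 2.1 computed in the algebra $\mathbb V_c$.

**Lemma 4.1.** *If $z$ is invertible in $\mathbb V_c$, then $\Pi$ is $c$-smooth at $z$, with $c$-derivative $P_c(z)$.*

*Proof.* Let $h\in\mathbb V_c$, and write $h=|z|\circ k$ with $k\in\mathbb V_c$. Let $z'\to z$ through invertible elements of $\mathbb V$. Since $\|P(z')\|\le1$, Lemma 2.1 gives
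$$P(z')h=P(z')(|z'|\circ k)+o(1)=z'_+\circ k+o(1)\ \to\ z_+\circ k=P_c(z)h.$$
So the gradient of the Lipschitz function $\langle h,\Pi(\cdot)\rangle$ converges at $z$ along a set of full measure. By [6, Theorem 2.5.1 and Proposition 2.2.4], this function is strictly differentiable at $z$, with gradient $P_c(z)h\in\mathbb V_c$. As $h\in\mathbb V_c$ was arbitrary, the lemma follows. □

**Lemma 4.2.** *Let $t\ne0$, and let $c$ be the support of $S(t)+v^2$. Then $\Gamma$ is $c$-smooth at $(v,t)$. Its partial $c$-derivatives $A_v$ and $A_t$ satisfy*
$$\|A_t\|\le\ell,\qquad\langle A_th,h\rangle\ge\frac{\|h\|^2}{2M},\qquad\|A_v^*h\|^2\le\mathbb E\|P_1P_2h\|^2\qquad(h\in\mathbb V_c).$$
*Here $w=W_\delta(v,t)$, $w_1=w\sqcup(-\beta t)$, $P_1=P_c(w+\beta t)$ and $P_2=P_c(w_1-\alpha t)$.*

*Proof.* By Lemma 2.2, $v$ and $S(t)$ lie in $\mathbb V_c$, and hence so does $t$. The map $S$ is smooth near $t$. For $h\in\mathbb V_c$, the gradient of $\langle h,S(\cdot)\rangle$ at $t$ is a combination of $t\circ h$ and $t$, so it lies in $\mathbb V_c$. Thus $S$ is $c$-smooth at $t$.

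Fix one of the countably many values of $\delta$. By Lemma 2.2, $v-sS(t)$ is invertible in $\mathbb V_c$ for almost every $s$. Therefore $W_\delta$ is $c$-smooth at $(v,t)$ by Lemma 4.1, and $w$ is positive definite in $\mathbb V_c$. The element $w_1\succeq w$ is positive definite there too.

The determinant is a polynomial. So $w+\beta t$ is invertible in $\mathbb V_c$ for all but finitely many $\beta$, and for each $\beta$, $w_1-\alpha t$ is invertible for all but finitely many $\alpha$. Since $\alpha$ and $\beta$ are independent and have no atoms, both elements are invertible almost surely.

By Lemma 4.1 and the chain rule, the integrand of (8) is almost surely $c$-smooth. Hence $\Gamma$ is $c$-smooth, and $A_v=\mathbb E[P_2P_1D]$, where $D$ is the $c$-derivative of $W_\delta$ in $v$. Since $\|D\|\le1$, Jensen's inequality gives the bound for $A_v^*$. The bounds for $A_t$ follow from Lemma 3.1(c). □

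**Proposition 4.1.** *For every admissible $\varphi$ and every $\mathbb V$, the function $\hat\psi$ is smooth on $\mathbb V\times\mathbb V$, and $\|\nabla\hat\psi\|\asymp\|\phi_{\rm NR}\|$. If $t=-\hat\phi(x,y)\ne0$, then in the notation of Lemma 4.2,*
$$\nabla_u\hat\psi=h,\qquad\nabla_v\hat\psi=-A_v^*h,\qquad\text{where }h\in\mathbb V_c\text{ solves }A_t^*h=t.\tag{10}$$

*Proof.* Consider two points tending to $(u,v)$. Let $\Delta$ denote the difference of values at these points, and put $\rho=\|(\Delta u,\Delta v)\|$. Since $\hat\phi$ is Lipschitz,
$$\Delta\hat\psi=\langle t,\Delta t\rangle+o(\rho).$$
If $t=0$, this shows that $\hat\psi$ is strictly differentiable with gradient zero. If $t\ne0$, take the inner product of $\Delta u=\Delta\Gamma$ with $h$. Lemma 4.2 gives
$$\langle h,\Delta u\rangle=\langle A_v^*h,\Delta v\rangle+\langle t,\Delta t\rangle+o(\rho),$$
so $\hat\psi$ is strictly differentiable with gradient (10). A function that is strictly differentiable everywhere is smooth.

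Finally, Lemma 4.2 gives $\|t\|/\ell\le\|h\|\le2M\|t\|$ and $\|A_v^*h\|\le\|h\|$. The estimate of $\|\nabla\hat\psi\|$ now follows from (5) and Proposition 3.1(b). □

**Proposition 4.2.** *For every admissible $\varphi$ and every $\mathbb V$, the function $\hat\psi$ satisfies (3). For $\varphi=\varphi_p$ with $p>1$, it satisfies (4).*

*Proof.* Let $t\ne0$, and keep the notation above. Put $R=\|(x,y)\|$ and $\kappa=1/(2M\ell)$, and define the random variable $\eta\geq0$ by
$$\eta^2:=\|h\|^2-\|P_1P_2h\|^2.$$
By (5), (10) and Lemma 4.2, we have $4\langle\nabla_x\hat\psi,\nabla_y\hat\psi\rangle\ge\mathbb E\eta^2$. Since $0\preceq P_j\preceq I$,
$$\|h-P_2h\|^2+\|P_2h-P_1P_2h\|^2\le\eta^2.\tag{11}$$

We show next that $P_1$ nearly annihilates $t_-$ when $\beta$ is large, and that $P_2$ nearly annihilates $t_+$ when $\alpha$ is large. By Lemma 2.1, $P_1$ annihilates $(t+w/\beta)_-$. Hence $\|P_1t_-\|\le\|w\|/\beta$. Likewise, $P_2$ annihilates $(w_1/\alpha-t)_-$. We have $\|w_1-\beta t_-\|\le\|w\|$, because $0\sqcup(-\beta t)=\beta t_-$. We also have $(\beta t_-/\alpha-t)_-=t_+$. Hence $\|P_2t_+\|\le\|w\|/\alpha$.

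Moreover, $\|w\|\le\|v\|+\delta\|t\|\le2R$, since $\|t\|\le2MR$. Together with (11), these bounds give
$$|\langle h,t_+\rangle|\le|\langle h-P_2h,t_+\rangle|+|\langle h,P_2t_+\rangle|\le\eta\|t\|+2R\|h\|/\alpha,$$
$$|\langle h,t_-\rangle|\le|\langle h-P_1P_2h,t_-\rangle|+|\langle P_2h,P_1t_-\rangle|\le2\eta\|t\|+2R\|h\|/\beta.$$

On the other hand, $\langle h,t\rangle=\langle A_th,h\rangle\ge\kappa\|h\|\|t\|$. So one of the two left-hand sides, which are not random, is at least $\frac\kappa2\|h\|\|t\|$. Whenever the corresponding variable $\alpha$ or $\beta$ exceeds $8R/(\kappa\|t\|)$, it follows that $\eta\ge\kappa\|h\|/8$. Therefore
$$4\lang\nabla_x\hat\psi,\nabla_y\hat\psi\rangle\ge\frac{\kappa^2}{64}\,\|h\|^2\,\tau\!\left(\frac{8R}{\kappa\|t\|}\right).$$
Since $\|h\|\asymp\|t\|\asymp\|\phi_{\rm NR}\|\le R$, both assertions follow from Lemma 2.4(b). □

## 5. A merit function with Lipschitz gradient

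In this section $\varphi=\varphi_p$ with $p\ge2$. The restriction is necessary, since for $p<2$ the gradient of $\varphi_p^2$ is not Lipschitz near $(0,-1)$. We now extend a partial conjugate of the scalar merit function $\chi(u,v):=\frac12\theta(u,v)^2$. Put $f(s):=\chi(s,1)$ and $\gamma:=1/(27p)$. The following lemma is proved in the Appendix.

**Lemma 5.1.** *The function $f$ is $C^2$, with $f(1)=f'(1)=0$ and $f''(1)=1$, and $f''$ lies between two positive constants. Let $f^*$ be its convex conjugate. For $\sigma=\pm1$, the functions $k_\sigma(\xi):=(f^*)''(\sigma\xi)$ are locally absolutely continuous on $[0,\infty)$, and*
$$\int_0^\infty(1+\xi^2)|k_\sigma'(\xi)|\,d\xi<\infty,\qquad\sum_{\sigma}\int_0^\infty\max\{-k_\sigma'(\xi),0\}\,d\xi\le1-\gamma.\tag{12}$$

For $h,w,u\in\mathbb V$, define
$$Y(h,w):=\langle h,w\rangle+\frac12\|h\|^2+\frac12\sum_\sigma\int_0^\infty\|(\sigma h-\xi w)_+\|^2\,k_\sigma'(\xi)\,d\xi,$$
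$$X(u,w):=\max_{h\in\mathbb V}\,\{\langle h,u\rangle-Y(h,w)\}.$$

**Lemma 5.2.** *The gradients of $Y$ and $X$ are semismooth, and they have a common Lipschitz constant $\Lambda$ that depends only on $p$. For $w\in\mathcal K$ and $h:=\nabla_uX(u,w)$, the following hold.*

(a) *If $u=\sum u_ic_i$ and $w=\sum w_ic_i$ in a common frame, then $X=\sum\chi(u_i,w_i)$ and $\nabla_wX=\sum\partial_v\chi(u_i,w_i)c_i$.*

(b) *$\gamma\|h\|\le\|u-w\|\le\Lambda\|h\|$ and $\frac\gamma2\|h\|^2\le X\le\frac\Lambda2\|h\|^2$.*

(c) *$\|\nabla_wX\|\le\big(1-\frac12\tau(8M\|w\|/\|h\|)\big)\|h\|$, where the right side is read as $0$ if $h=0$.*

*Proof.* By (12) and Lemmas 2.1 and 2.3, $\nabla Y$ is semismooth and Lipschitz, with a constant depending only on $p$. Each map $h\mapsto\sigma(\sigma h-\xi w)_+$ is monotone and nonexpansive. So by (12), $\nabla_hY(\cdot,w)$ is strongly monotone with modulus $\gamma$.

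The maximizer $h$ in the definition of $X$ is therefore the unique solution of $\nabla_hY(h,w)=u$. It is Lipschitz in $(u,w)$, and it is semismooth by Lemma 2.3(b). Since $\nabla_uX=h$ and $\nabla_wX=-\nabla_wY(h,w)$, the first assertion follows.

(a) For $\mathbb V=\mathbb R$ and $w>0$, Taylor's formula for $f^*$ at $0$ gives $Y(h,w)=w^2f^*(h/w)$. Hence $X(u,w)=w^2f(u/w)=\chi(u,w)$, and this extends to $w=0$ by continuity. In general, $\nabla Y$ acts coordinatewise on the span of a frame. So the maximizer lies in that span, and (a) follows.

(b) For $w\in\mathcal K$ we have $Y(0,w)=0$ and $\nabla_hY(0,w)=w$. Thus
$$u-w=\nabla_hY(h,w)-\nabla_hY(0,w),\qquad X=Y(0,w)-Y(h,w)+\langle\nabla_hY(h,w),h\rangle.$$
The bounds follow from strong convexity and Lipschitz continuity of the gradient.

(c) By continuity we may assume $w\in\operatorname{int}\mathcal K$ and $h\ne0$. Put $\rho_\sigma(\xi)=\int_0^\xi s^2k'_\sigma(s)\,ds$ and $\pi_\sigma(\xi)=\sigma\rho_\sigma(\xi)/\xi^2$. Integration by parts gives
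$$\begin{aligned}\nabla_wY&=h-\sum_\sigma\int_0^\infty(\sigma h/\xi-w)_+\,\rho_\sigma'(\xi)\,d\xi\\&=h-\sum_\sigma\int_0^\infty P(\sigma h-\xi w)h\;\pi_\sigma(\xi)\,d\xi.\end{aligned}\tag{13}$$
The boundary terms vanish because $\rho_\sigma$ is bounded, $\rho_\sigma(\xi)=O(\xi^2)$ and $(-w)_+=0$.

To identify $\pi_\sigma$, apply (13) with $\mathbb V=\mathbb R$, $w=1$ and $h=\sigma r$, where $r>0$. Let $f'(s)=\sigma r$ and $t=\theta(s,1)$. At this point
$$\partial_wY/h=-\partial_v\chi/\partial_u\chi=\partial_vg(1,t)=\partial_vg(1/|t|,\sigma),$$
and therefore
$$\int_0^r\pi_\sigma(\xi)\,d\xi=1-\partial_vg(1/|t|,\sigma).$$
Here $|t|$ increases with $r$, and $|t|\ge r/M$. By Lemma 2.4, $\pi_\sigma$ is a probability density, and $\int_0^r\pi_\sigma\ge\tau(M/r)$.

Let $\xi_+$ and $\xi_-$ have the densities $\pi_1$ and $\pi_{-1}$, and take both to be increasing functions of a single uniform random variable. Then (13) reads $\nabla_wY=\mathbb E[Bh]$, where
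$$B=I-P(h-\xi_+w)-P(-h-\xi_-w),\qquad-I\preceq B\preceq I.$$
Since $P(z)z=z_+$, we have
$$\|P(h-\xi_+w)h-h_+\|\le2\xi_+\|w\|,\qquad\|P(-h-\xi_-w)h+h_-\|\le2\xi_-\|w\|.$$
Hence $\|Bh\|\le\|h\|/2$ on the event $\xi_+,\xi_-\le\|h\|/(8\|w\|)$. This event has probability at least $\tau(8M\|w\|/\|h\|)$, and $\|Bh\|\le\|h\|$ always. This proves (c). □

The function $X(u,|v|)$ has the required values on commuting pairs, but $|v|$ is not differentiable. We repair this without changing those values. Put $\varepsilon:=\min\{\gamma/8,1/(2\Lambda)\}$ and $q(z):=\frac12\langle z,|z|\rangle$, so that $\nabla q(z)=|z|$. Given $(u,v)$, consider the system
$$d=\nabla_wX(u,w),\qquad w=\tfrac12\big(|v+\varepsilon d|+|v-\varepsilon d|\big).\tag{14}$$
Eliminating $d$ gives a fixed point equation for $w$ with contraction ratio at most $\varepsilon\Lambda\le\frac12$. So (14) has a unique solution, and $w\in\mathcal K$. Define
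$$\tilde\psi(x,y):=X(u,w)-\langle d,w\rangle+\frac{q(v+\varepsilon d)-q(v-\varepsilon d)}{2\varepsilon}.\tag{15}$$

**Proposition 5.1.** *Let $p\ge2$. On every $\mathbb V$, the function $\tilde\psi$ has the following properties.*

(a) *It is smooth. Its gradient is semismooth and globally Lipschitz, with a constant depending only on $p$.*

(b) *It equals $\frac12\|\phi_p\|^2$ on operator commuting pairs.*

(c) *$\tilde\psi\asymp\|\phi_{\rm NR}\|^2$ and $\|\nabla\tilde\psi\|\asymp\|\phi_{\rm NR}\|$.*

(d) *It satisfies (3) and (4).*

*Proof.* (a) The solution $(w,d)$ of (14) is Lipschitz in $(u,v)$, with a constant depending only on $p$. It is semismooth by Lemma 2.3(b). The equations (14) say exactly that the right side of (15) is stationary in $w$ and $d$. The variation of $(w,d)$ therefore contributes nothing to first order, and
$$\nabla_u\tilde\psi=h:=\nabla_uX(u,w),\qquad\nabla_v\tilde\psi=\frac{|v+\varepsilon d|-|v-\varepsilon d|}{2\varepsilon}.$$
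This proves (a). With Lemma 5.2(c), it also gives
$$\|\nabla_v\tilde\psi\|\le\|d\|\le\big(1-\tfrac12\tau(8M\|w\|/\|h\|)\big)\|h\|.\tag{16}$$

(b) Let $u$ and $v$ have coordinates $u_i$ and $v_i$ in a common frame. Put $w=|v|$ and $d=\nabla_wX(u,w)$. Since $\partial_v\chi(\cdot,0)=0$, Lemma 5.2 gives $|d_i|\le\Lambda|v_i|$, so $\varepsilon|d_i|\le|v_i|$. Hence $(w,d)$ solves (14), and the quotient in (15) equals $\langle d,|v|\rangle$. It follows that $\tilde\psi=X(u,|v|)=\sum\chi(u_i,v_i)$.

(c) By (14) and (16), we have $\|w-|v|\|\le\varepsilon\|d\|\le\gamma\|h\|/8$. Lemma 5.2(b) then gives $\|h\|\asymp\|u-|v|\|=\|\phi_{\rm NR}\|$. The quotient in (15) equals $\frac12\int_{-1}^1\langle d,|v+s\varepsilon d|\rangle\,ds$. Therefore
$$|\tilde\psi-X(u,w)|\le2\varepsilon\|d\|^2\le\tfrac\gamma4\|h\|^2.$$
Now use Lemma 5.2(b) for $\tilde\psi$, and use (5) and (16) for its gradient.

(d) By (5) and (16),
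$$4\langle\nabla_x\tilde\psi,\nabla_y\tilde\psi\rangle\ge\tfrac12\|h\|^2\,\tau(8M\|w\|/\|h\|).$$
Since $\|w\|\le C\|(x,y)\|$, the assertion follows from Lemma 2.4(b). □

## 6. Stationary points, coerciveness and Newton's method

In this section $\Psi$ is given by (2), where either $\psi=\hat\psi$ for an admissible $\varphi$, or $\psi=\tilde\psi$ for $p\ge2$. We use two monotonicity conditions at a point $\zeta$:
$$F'(\zeta)^*a+G'(\zeta)^*b=0\ \Longrightarrow\ \langle a,b\rangle\le0,\tag{17}$$
$$\langle F'(\zeta)\xi,\,G'(\zeta)\xi\rangle\ge0\quad\text{for all }\xi\in\mathbb V.\tag{18}$$
Condition (17) is the one used for the FB function in [5]. Both conditions hold if $F$ is monotone and $G$ is the identity.

They also hold for the reformulation of $\min\{f_0(x):Ax=b_0,\ x\in\mathcal K\}$ used in [5, 18], when $f_0$ is convex and $C^2$. There
$$F(\zeta)=\hat x+(I-Z)\zeta,\qquad G(\zeta)=\nabla f_0(F(\zeta))-Z\zeta,$$
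where $A\hat x=b_0$ and $Z$ is the orthogonal projection onto the range of $A^*$. The equation in (17) gives $Zb=0$, and then $\langle a,b\rangle=-\langle b,\nabla^2f_0\,b\rangle$. The left side of (18) equals $\langle(I-Z)\xi,\nabla^2f_0\,(I-Z)\xi\rangle$.

**Proposition 6.1.** (a) *A stationary point of $\Psi$ at which (17) holds solves (1).*

(b) *If $\varphi=\varphi_p$, $F$ is monotone and $G$ is the identity, then*
$$\|(F(\zeta),\zeta)\|^p\,\|\nabla\Psi(\zeta)\|\ge C^{-1}\Psi(\zeta)^{(p+1)/2}\qquad\text{for all }\zeta.$$

(c) *Let $\psi=\tilde\psi$ with $p\ge2$, let $G$ be the identity, and let $F$ be affine and strongly monotone with modulus $\varrho>0$. Then the gradient method with a suitable fixed step drives $\Psi$ to zero linearly from every starting point. The step and the rate depend only on $p$, $\varrho$ and $\|F'\|$.*

*Proof.* Let $a$ and $b$ be the partial gradients of $\psi$ at $(F(\zeta),G(\zeta))$, so that $\nabla\Psi=F'^*a+G'^*b$. In case (a), condition (17) gives $\langle a,b\rangle\le0$, and (3) gives $\Psi(\zeta)=0$.

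If $G$ is the identity and $F$ has modulus of monotonicity $\varrho\ge0$, then
$$\|a\|\,\|\nabla\Psi\|\ge\langle a,\nabla\Psi\rangle\ge\varrho\|a\|^2+\langle a,b\rangle.$$
Part (b) follows from (4) and $\|a\|\le C\sqrt\Psi$.

In case (c), we obtain $\|a\|\le\|\nabla\Psi\|/\varrho$ and $\|b\|\le(1+\|F'\|/\varrho)\|\nabla\Psi\|$. So $\Psi$ is at most a constant times $\|\nabla\Psi\|^2$. Also, $\nabla\Psi$ has a Lipschitz constant $L$ that depends only on $p$ and $\|F'\|$. A step of size $1/L$ lowers $\Psi$ by at least $\|\nabla\Psi\|^2/(2L)$, which proves (c). □

The next result is the counterpart of [18, Proposition 5.1]. It needs neither a rational exponent nor linear growth of $F$.

**Proposition 6.2.** *Let $G$ be the identity, and let $F$ have the uniform Jordan P-property: for some $\varrho>0$,*
$$\lambda_{\max}\big((\zeta-\xi)\circ(F(\zeta)-F(\xi))\big)\ge\varrho\|\zeta-\xi\|^2\qquad\text{for all }\zeta,\xi.$$
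*Then $\Psi$ has bounded level sets.*

*Proof.* On a level set of $\Psi$, the residual $r=\phi_{\rm NR}(F(\zeta),\zeta)$ is bounded. The elements $F(\zeta)-r$ and $\zeta-r$ are the positive and negative parts of $F(\zeta)-\zeta$, so their Jordan product is zero. Taking $\xi=r$ gives
$$\varrho\|\zeta-r\|^2\le\lambda_{\max}\big((\zeta-r)\circ(r-F(r))\big)\le\|\zeta-r\|\,\|r-F(r)\|.$$
Since $F$ is continuous, $\zeta$ is bounded. □

Finally, put $\Phi(\zeta):=\hat\phi(F(\zeta),G(\zeta))$. For monotone problems, the usual regularity assumption on the natural residual is enough for Newton's method on $\Phi$. We write $\partial$ for Clarke's Jacobian and $\partial_B$ for the set of limiting Jacobians.

**Proposition 6.3.** *Let $\varphi$ be admissible, and let $\zeta^*$ be a solution of (1) at which (18) holds. Assume that $(I-V)F'(\zeta^*)+VG'(\zeta^*)$ is nonsingular for every $V\in\partial\Pi(F(\zeta^*)-G(\zeta^*))$. Then every element of $\partial_B\Phi(\zeta^*)$ is nonsingular, and the iteration*
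$$\zeta^{j+1}=\zeta^j-H_j^{-1}\Phi(\zeta^j),\qquad H_j\in\partial_B\Phi(\zeta^j),$$
*converges Q-superlinearly to $\zeta^*$ from all nearby starting points.*

*Proof.* By [19], the convergence follows from semismoothness of $\Phi$ and nonsingularity of all elements of $\partial_B\Phi(\zeta^*)$. So it suffices to show that $\|\Phi(\zeta)-\Phi(\zeta')\|/\|\zeta-\zeta'\|$ is bounded away from zero for distinct $\zeta,\zeta'$ near $\zeta^*$.

Suppose that this quotient tends to zero along a sequence of pairs tending to $\zeta^*$. Put $\rho=\|\zeta-\zeta'\|$. We may assume that $(\zeta-\zeta')/\rho\to\xi$. Let $(u,v,t)$ and $(u',v',t')$ be the corresponding triples in (9). Then $t\to0$ and $t-t'=o(\rho)$, while
$$\frac{u-u'}\rho\to\dot u:=\tfrac12(F'+G')(\zeta^*)\xi,\qquad\frac{v-v'}\rho\to\dot v:=\tfrac12(F'-G')(\zeta^*)\xi.$$
Condition (18) says that $\|\dot u\|\ge\|\dot v\|$.

Keep $t$ fixed and replace $v'$ by $v$ in (8). Let $d_0$ be the increment of $W_\delta$, and let $d_1$ and $d_2$ be the increments after the first and second operations $\sqcup$. Firm nonexpansiveness gives $\|d_i\|^2+\|d_i-d_{i-1}\|^2\le\|d_{i-1}\|^2$ for $i=1,2$. Since $\|d_0\|\le\|v-v'\|$, Jensen's inequality yields
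$$\|\mathbb Ed_2-\mathbb Ed_0\|^2\le2\big(\|v-v'\|^2-\|\mathbb Ed_2\|^2\big).$$
Now $\mathbb Ed_2=\Gamma(v,t)-\Gamma(v',t)=u-u'+o(\rho)$. As $\|\dot u\|\ge\|\dot v\|$, it follows that $\mathbb Ed_0/\rho\to\dot u$.

The vector $\mathbb Ed_0$ is an average of differences $|v-z|-|v'-z|$ with $\|z\|\le\|t\|\to0$. Apply the mean value theorem for $\partial\Pi$, and recall that $\partial\Pi$ is upper semicontinuous with compact convex values [6, §2.6]. This gives $\dot u=(2V-I)\dot v$ for some $V\in\partial\Pi(F(\zeta^*)-G(\zeta^*))$. Equivalently,
$$(I-V)F'(\zeta^*)\xi+VG'(\zeta^*)\xi=0.$$
Since $\|\xi\|=1$, this contradicts the assumption. □

## 7. Conclusions

The thresholds $p=2$ and $p=4$ come from the formula $(|x|^p+|y|^p)^{1/p}-x-y$, and they disappear when the function is changed on noncommuting pairs. For every $p>1$, the generalized FB function extends to every symmetric cone as a Lipschitz, semismooth complementarity function whose merit function is smooth and satisfies (3). For $p\ge2$, a second extension of the merit function also has a Lipschitz gradient.

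Both extensions require quadratures and an inner contraction iteration, and we make no claim about their numerical efficiency. We have not proved that $\hat\phi$ is strongly semismooth or that $\nabla\hat\psi$ is Lipschitz. It remains open whether, for $p>2$, a single extension can have these two properties together with (3) and the regularity in Proposition 6.3, and whether one can be given in closed form.

## Appendix

*Proof of Lemma 5.1.* Put
$$N(s)=(|s+1|^p+|s-1|^p)^{1/p},\qquad A=\frac{|s+1|}N,\qquad B=\frac{|s-1|}N,$$
so that $A^p+B^p=1$. Write $\theta(s)=2s-N(s)$. Then $f=\frac12\theta^2$, and differentiation gives
$$N''=4(p-1)(AB)^{p-2}N^{-3},\qquad f''=(\theta')^2-\theta N''.$$
Thus $f\in C^2$. The function $\theta$ has the sign of $s-1$, and $N'(\pm1)=\pm1$. Hence $f(1)=f'(1)=0$, $f''(1)=1$ and $f''(-1)\ge9$. For $s\ne\pm1$,
$$f'''=-\frac{(\theta^3N'')'}{\theta^2}=-\frac{4(p-1)\,T'}{\theta^2},\qquad T:=(\theta/N)^3(AB)^{p-2}.$$
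So $f''$ decreases where $T$ increases. There are three cases.

*Case 1: $s>1$.* Here $T=(A+B-1)^3(AB)^{p-2}$. As $s$ increases, $B/A$ increases towards $1$, so both $A+B$ and $AB$ increase. Hence $f''$ is decreasing on this interval.

*Case 2: $s<-1$.* Here $T=-(1+A+B)^3(AB)^{p-2}$. As $s$ increases, $A/B$ decreases from $1$ to $0$, so both $A+B$ and $AB$ decrease. Hence $f''$ is decreasing here too.

*Case 3: $|s|<1$.* Here $-T=(1+B-A)^3(AB)^{p-2}$, and $A$ increases with $s$. Since $B=(1-A^p)^{1/p}$ is concave in $A$ and $p\geq2$, the function $\log(-T)$ is concave in $A$. So for some $s_0\in[-1,1]$, $f''$ is nondecreasing on $[-1,s_0]$ and nonincreasing on $[s_0,1]$. On $[-1,1]$ we have $|N'|\le1\le N$ and $|\theta|\le2N$. Therefore
$$f''(s_0)\le9+8(p-1)\le9p.$$

For large $|s|$ we have $f(s)=s^2\chi(\operatorname{sign}s,1/|s|)$, and $\chi(\pm1,\cdot)$ is even and analytic near $0$. It follows that $f''(+\infty)=m^2$, $f''(-\infty)=M^2$ and $f'''(s)=O(|s|^{-5})$. With the three cases, this shows that $f''$ lies between two positive constants. It is locally absolutely continuous, because it is continuous, piecewise monotone and smooth off $\pm1$.

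We have $k_\sigma(\xi)=1/f''(s)$, where $f'(s)=\sigma\xi$. So $k_\sigma$ is locally absolutely continuous and $k_\sigma'(\xi)=O(\xi^{-5})$. This proves the first part of (12).

By Case 1, $k_1$ is nondecreasing. By Cases 2 and 3, the total decrease of $k_{-1}$ is
$$\Big(1-\frac1{f''(s_0)}\Big)+\Big(\frac1{f''(-1)}-\frac1{M^2}\Big)\le1-\frac1{9p}+\Big(\frac19-\frac1{M^2}\Big).$$
Finally, $3\le M=2+2^{1/p}\le3+1/p$, so $\frac19-M^{-2}\le\frac2{27p}$. The total decrease is therefore at most $1-\frac1{27p}$. □
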